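\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\renewcommand\epsilon{\varepsilon}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\up}{\mathord{\uparrow}}

\title{Integer matrices with prescribed entries have bounded certificates of non-copositivity or are hard to test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certificate for a symmetric matrix $M$ not being copositive is a vector $\ve{x}\geq\ve{0}$ with $\ve{x}^\top M\ve{x}<0$. We fix a finite set of integers as possible entries and let the order $n$ grow. For every such set, copositivity can be tested in polynomial time if and only if there are always integer certificates of bounded coordinate sum, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$. For the matrices $aI+bA$, where $A$ has zero diagonal and entries in any given finite set of integers containing $-1$ and $0$, we obtain a complete and unconditional classification. If $A$ ranges over signed graphs, for instance, certificates are bounded for $a/b<2.0198\ldots$, while for every larger ratio they need $\Theta(n^2)$ bits and testing copositivity is coNP-complete.
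\end{abstract}

\section{Introduction}

Let $M=(m_{ij})$ be a real symmetric $n\times n$ matrix with quadratic form $Q(\ve{x})=\ve{x}^\top M\ve{x}$. It is {\itshape copositive} if $Q\geq0$ on $\R^n_{\geq0}$, and any $\ve{x}\in\R^n_{\geq0}$ with $Q(\ve{x})<0$ is called a {\itshape certificate}. The complexity of a rational certificate is the total binary length of its numerators and denominators. We say that a class of matrices has {\itshape bounded certificates} if each non-copositive member has an integer certificate whose coordinate sum is at most a constant depending only on the class.

For example, $(1,1,1)^\top$ is a certificate for
$$\begin{pmatrix}1&-1&0\\-1&1&-1\\0&-1&1\end{pmatrix},$$
and by a theorem of Hoffman and Pereira \cite{HP}, three non-zero coordinates always suffice if all entries are $-1$, $0$ or $1$. Similar results are known for the unit forms of representation theory \cite{BJP}.

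For arbitrary integer matrices, testing copositivity is coNP-complete by Murty and Kabadi \cite{MK}, and Vilkas \cite{Vil} found certificates of complexity at most $17L^{3/2}$, where $L$ is the encoding length of $M$. The reduction in \cite{MK}, the one based on the Motzkin--Straus theorem \cite{MS} and the lower bound in \cite{Vil} all use entries that grow with the instance. This suggests a question which does not seem to have been asked: {\itshape if the permitted entries are fixed, how complex must certificates be, and when is it easy to decide whether one exists?} We show that for every set of entries the easy case is the case of bounded certificates (Thm.\ \ref{general}), and for a large family we determine exactly where it ends and what happens beyond it (Thm.\ \ref{threshold}).

A classification by the number of negative eigenvalues was recently given in \cite{Neg}. Closest to our question is the work of Vijayakumar \cite{Vij} and of Jiang and Polyanskii \cite{JP1,JP2} on when positive semi-definiteness can be read off from submatrices of bounded order. It supplies the easy side of Thm.\ \ref{threshold} and both threshold constants, which go back to Hoffman \cite{Ho}. Semi-definiteness is decidable in polynomial time on both sides of these thresholds. What is new here is that for copositivity they are thresholds of computational hardness and of certificate complexity.

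\section{Finding bounded certificates}

Call a matrix {\itshape critical} if it is not copositive but all its proper principal submatrices are. Every non-copositive matrix has a critical principal submatrix. For a finite set $S\subset\Z$ with a negative element, let $\mathcal M(S)$ be the class of symmetric matrices with all entries in $S$, and let $h(S)\in\N\cup\{\infty\}$ be the supremum of the orders of its critical members. A {\itshape tight reduction} turns a graph or matrix of order $n$ into one of order $\mathcal O(n)$ in $\mathcal O(n^2)$ steps.

\begin{theorem}\label{general}
Let $S$ be as above and $h=h(S)$.
\begin{enumerate}[(a)]
\item The non-copositive matrices in $\mathcal M(S)$ have certificates of complexity $\mathcal O(n^2)$. The class has bounded certificates if and only if $h<\infty$.
\item For every integer $k$ with $3\leq k\leq h$, detecting a $k$-clique in a graph reduces tightly to detecting non-copositivity in $\mathcal M(S)$. If $3\leq h<\infty$, the latter problem reduces tightly to detecting an $h$-clique.
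\item Copositivity in $\mathcal M(S)$ is decided by circuits of constant depth and polynomial size if and only if $h<\infty$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it is decidable in polynomial time if and only if $h<\infty$.
\end{enumerate}
\end{theorem}

The standard hypothesis $\mathrm{FPT}\neq\mathrm{W}[1]$ says that $k$-cliques cannot be detected in time $f(k)\,n^{\mathcal O(1)}$ with $f$ computable. The proof needs one lemma, whose first two parts are classical, cf.\ \cite{Va}.

\begin{lemma}\label{crit}
Let $M$ be critical of order $n$.
\begin{enumerate}[(a)]
\item Every certificate is strictly positive, and the graph formed by the negative off-diagonal entries is connected.
\item If $\ve{v}\in\R^n$ has a zero coordinate and $Q(\ve{v})\leq0$, then $Q(\ve{v})=0$ and one of $\pm\ve{v}$ is non-negative. In particular, all proper principal submatrices are positive semi-definite. If $n\geq3$, then $m_{ii}>0$ and $2m_{ij}<m_{ii}+m_{jj}$ for $i\neq j$.
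\item If the entries are integers in $[-d,d]$, there is an integer certificate with coordinate sum at most $(4d)^{n-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim restates the definition. If the graph were disconnected, $M$ would be entrywise at least a direct sum of copositive matrices.

(b) Take a certificate $\ve{x}$ and choose the sign of $\ve{v}$ so that $\ve{x}^\top M\ve{v}\leq0$. Then $Q(\ve{x}+r\ve{v})<0$ for all $r\geq0$. By (a) this ray never meets the boundary of the orthant, so $\ve{v}\geq\ve{0}$, and by (a) again $Q(\ve{v})=0$. Let $n\geq3$. If $m_{ii}=0$, the semi-definite $2\times2$ submatrices force row $i$ to vanish, contradicting (a). For the last claim take $\ve{v}=\ve{e}_i-\ve{e}_j$.

(c) A minimizer $\ve{x}$ of $Q$ on the standard simplex is strictly positive. Hence $\ve{x}^\top M\ve{v}=0$ for all $\ve{v}\neq\ve{0}$ with coordinate sum $0$. Also $Q(\ve{v})>0$ for these, as otherwise we could move along $\ve{v}$ to a certificate on the boundary. So the integer matrix $D=\big((\ve{e}_i-\ve{e}_n)^\top M(\ve{e}_j-\ve{e}_n)\big)_{i,j<n}$ is positive definite, and $D\,(x_1,\dots,x_{n-1})^\top$ has the integer entries $m_{nn}-m_{in}$. Thus $\det(D)\,\ve{x}$ is an integer certificate, and $\det D\leq(4d)^{n-1}$ by Hadamard's inequality.
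\end{proof}

The reduction below is the familiar blow-up of a pattern, cf.\ \cite{CTW}. It works for all $S$ because the pattern can be chosen maximal.

\begin{proof}[Proof (of Thm.\ \ref{general})]
(a) Apply Lemma \ref{crit}(c) to a critical submatrix. Conversely, an integer certificate for a critical matrix of order $n$ has coordinate sum at least $n$.

(b) Choose $r\geq k$ such that $\mathcal M(S)$ has critical matrices of order $r$, and let $P=(p_{ij})$ be one with the largest sum of entries. By Lemma \ref{crit}(b), its off-diagonal entries are less than $\max S$. Raising one or more symmetric pairs of them to $\max S$ keeps the proper principal submatrices copositive. By maximality it therefore makes the whole matrix copositive.

Given a graph $\Gamma$, replace each index $i\leq k$ by copies $(i,u)$, $u\in V(\Gamma)$, and let each index $i>k$ be its own single copy. Put the entry $p_{ij}$ between any copy of $i$ and any copy of $j$, also for $i=j$, with one exception: between $(i,u)$ and $(j,v)$ with $i\neq j$ and $uv\notin E(\Gamma)$, put $\max S$. Call this matrix $M$.

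A $k$-clique yields $P$ as a principal submatrix of $M$. Conversely, let $C$ be a critical submatrix of $M$. It does not contain two copies of one index $i$: for order $2$ this follows from $p_{ii}>0$, and for larger order from Lemma \ref{crit}(b). So $C$ is entrywise at least a principal submatrix of $P$. As $C$ is not copositive, it contains a copy of every index and no raised entry. Its copies of $1,\dots,k$ therefore form a clique in $\Gamma$.

Now let $h<\infty$ and $M\in\mathcal M(S)$. For each of the finitely many critical $P\in\mathcal M(S)$, of order $r$ say, form a graph on the pairs $(i,u)$ with $p_{ii}=m_{uu}$. Join $(i,u)$ to $(j,v)$ if $i\neq j$, $u\neq v$ and $p_{ij}=m_{uv}$, and add $h-r$ vertices adjacent to all others. The disjoint union of these graphs has an $h$-clique if and only if $M$ is not copositive.

(c) If $h<\infty$, non-copositivity is a disjunction of $\mathcal O(n^h)$ conditions on boundedly many entries. Let $h=\infty$. In the first reduction of (b), each entry depends on at most one edge. So constant-depth circuits of size $\mathcal O(n^c)$ would give such circuits for $k$-cliques, with the same $c$ for all $k$. But Rossman \cite{Ro} proved that no constant-depth circuits of size $\mathcal O(n^{k/4})$ detect $k$-cliques. Finally, $P$ can be computed from $k$ by exhaustive search, so a polynomial algorithm would detect $k$-cliques in time $f(k)\,n^{\mathcal O(1)}$.
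\end{proof}

\section{Locating the threshold}

We now prescribe the diagonal separately. The other entries may then be much smaller than the diagonal, so the blow-up used above is no longer available. Let $\beta$ be the real root of $x^3=x+1$ and put
$$\lambda^*:=\beta^{1/2}+\beta^{-1/2}=2.0198\ldots,\qquad\lambda':=\sqrt{2+\sqrt5}=2.0581\ldots$$
Both are algebraic integers between $2$ and $3$, hence irrational.

\begin{theorem}\label{threshold}
Fix positive integers $a,b$ and a finite set $T\subset\Z$ containing $-1$ and $0$. Consider the matrices $aI+bA$, where $A$ is symmetric with zero diagonal and entries in $T$. Let $\lambda_T:=\lambda^*$ if $T$ contains $1$ or $2$, and $\lambda_T:=\lambda'$ otherwise.
\begin{enumerate}[(a)]
\item If $a/b<\lambda_T$, the class has bounded certificates, so copositivity is decidable in polynomial time.
\item If $a/b>\lambda_T$, the worst-case complexity of a simplest certificate in order $n$ is $\Theta(n^2)$, that is, $\Theta(L)$.
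\item If $a/b>\lambda_T$, deciding copositivity is coNP-complete if $T$ has a positive element, and takes polynomial time otherwise.
\end{enumerate}
\end{theorem}

We divide by $b$ and write $\lambda=a/b$. Part (a) rests on two known results.
\begin{enumerate}
\item[(F1)] For $\lambda<\lambda^*$ there is an $n_0$ such that every symmetric integer matrix with zero diagonal and an eigenvalue below $-\lambda$ has a principal submatrix of order at most $n_0$ with an eigenvalue below $-\lambda$ \cite[Cor.\ 6]{JP2}. For $\lambda=2$ one can take $n_0=10$ \cite{Vij}.
\item[(F2)] For rational $\lambda<\lambda'$, the graphs of spectral radius at most $\lambda$ have only finitely many minimal forbidden induced subgraphs \cite[Thm.\ 1]{JP1}, \cite[Thm.\ 2]{JP2}. (The exceptional values of $\lambda$ in that theorem are algebraic integers between $2$ and $3$.)
\end{enumerate}

The lemmas prepare (b) and (c), so we assume $\lambda>\lambda_T$ in them. Constants may depend on $\lambda$ and $T$. We fix one applicable case among
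$$\text{(I) }\lambda>\lambda',\qquad\text{(II) }\lambda<\lambda'\text{ and }1\in T,\qquad\text{(III) }\lambda<\lambda'\text{ and }2\in T.$$
Define $\theta\in(0,1)$ by $\theta+1/\theta=\lambda$, and put
$$\epsilon:=\lambda-2=\frac{(1-\theta)^2}{\theta},\qquad\omega(t):=\frac{t}{1-t},\qquad\text{so that}\quad\epsilon\,\omega(\theta)=1-\theta.$$
Case (I) means $1+\theta^2<\frac{1+\sqrt5}{2}$. In the other cases $\theta>\frac34$ and $\epsilon<\frac1{12}$.

A symmetric matrix is {\itshape admissible} if its diagonal entries are $\lambda$ and the others lie in $T$. In case (III) we also admit diagonal entries $2+\epsilon/k$, where $k\in\N$ will stay bounded. At the very end, such an index is replaced by $k$ copies with diagonal entries $\lambda$ and mutual entries $2$. These contribute
$$2\Big(\sum x_i\Big)^2+\epsilon\sum x_i^2\geq\Big(2+\frac\epsilon k\Big)\Big(\sum x_i\Big)^2,$$
with equality if the $x_i$ are equal. So copositivity is unaffected, and summing over the copies maps certificates to certificates.

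A {\itshape gadget} $G=(N,\ve{z})$ consists of an admissible matrix $N$ and a $0/1$-vector $\ve{z}$ of the same order. Put
$$G[t]:=\begin{pmatrix}t&-\ve{z}^\top\\-\ve{z}&N\end{pmatrix},\qquad \ell(G):=\sup_{\ve{y}\geq\ve{0}}\,\big(2\ve{z}^\top\ve{y}-\ve{y}^\top N\ve{y}\big).$$
The new index $0$ is the {\itshape root} and $\ell(G)$ is the {\itshape load}. By homogeneity and continuity, $G[t]$ is copositive if and only if $t\geq\ell(G)$. If $0<\ell(G)<\infty$, then $1/\ell(G)$ is the infimum of $\ve{y}^\top N\ve{y}$ over $\ve{y}\geq\ve{0}$ with $\ve{z}^\top\ve{y}=1$. We use three operations.
\begin{itemize}
\item The direct sum $G_1+G_2$ has load $\ell(G_1)+\ell(G_2)$.
\item If $\ell(G)<\lambda$, then $\up G:=(G[\lambda],\ve{e}_0)$ has load $1/(\lambda-\ell(G))$. From the empty gadget we obtain the {\itshape leaf} $\up\emptyset$, of load $1/\lambda$.
\item If $1\in T$, let $G_1*G_2$ be the direct sum with its off-diagonal block replaced by $\ve{z}_1\ve{z}_2^\top$. If the two loads $\ell_1,\ell_2$ lie in $(0,1)$, so does the new load $\ell$, and $\omega(\ell)=\omega(\ell_1)+\omega(\ell_2)$. Indeed, $1/\ell$ is the minimum over $w_1,w_2\geq0$, $w_1+w_2=1$, of
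$$\frac{w_1^2}{\ell_1}+\frac{w_2^2}{\ell_2}+2w_1w_2=1+\frac{w_1^2}{\omega(\ell_1)}+\frac{w_2^2}{\omega(\ell_2)}.$$
\end{itemize}

The next lemma approximates a prescribed load. Its gadgets are Shearer's caterpillars \cite{Sh} in case (I) and, up to signs, the tails of the rowing graphs of \cite{JP2} in case (II). What we need in addition is the uniform exponential decay (\ref{decay}).

\begin{lemma}\label{chain}
Let $\tau>\theta$, with $\tau<1$ in cases (II) and (III). There are constants $K\geq1$, $\rho\in(0,1)$ and $\tau'$, with $\tau'<1$ in cases (II) and (III), such that the following holds. Given a rational $t\in[\theta,\tau]$ and $m\in\N$, one can construct a gadget $G$ of order at most $Km$ with distinguished indices $1,\dots,m$, and rationals $s_1,\dots,s_m>0$ and $t_m\in[\theta,\tau']$, such that the products $\pi_i:=s_1\cdots s_i$ satisfy
\begin{equation}\label{decay}
\pi_j\leq K\rho^{\,j-i}\pi_i\qquad(0\leq i\leq j\leq m),
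\end{equation}
and for all $\ve{y}\geq\ve{0}$
\begin{equation}\label{squares}
\ve{y}^\top G[t]\,\ve{y}\geq t_my_m^2+\frac1K\sum_{i=1}^m(y_i-s_iy_{i-1})^2,
\end{equation}
with equality for some $\ve{y}\geq\ve{0}$ having $y_i=\pi_i$ for $0\leq i\leq m$. In particular,
\begin{equation}\label{approx}
t-\tau'K^2\rho^{2m}\leq\ell(G)\leq t.
\end{equation}
The time needed is polynomial in $m$ and the encoding length of $t$. In cases (I) and (III), the non-zero off-diagonal entries of $G[t]$ equal $-1$ and form a tree containing the path $0,1,\dots,m$.
\end{lemma}
\begin{proof}
Start with $t_0=t$. Step $i$ adds the index $i$ and boundedly many auxiliary indices. Writing $F_i$ for the new terms of the quadratic form, we arrange that
\begin{equation}\label{step}
t_{i-1}y_{i-1}^2+F_i\geq\frac{\kappa_i}{s_i}(y_i-s_iy_{i-1})^2+t_iy_i^2,
\end{equation}
where $\kappa_i/s_i$ is bounded below by a positive constant, and that for $y_i=s_iy_{i-1}\geq0$ equality holds with suitable non-negative auxiliary coordinates. Summation then gives (\ref{squares}). Each $t_i$ will arise from $t_{i-1}$ by one of finitely many rational M\"obius maps, selected by comparisons with fixed numbers in $\mathbb Q(\theta)$, which gives the time bound.

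{\itshape Case (I).} Let $\sigma:=\theta+1/\lambda$ and $\tau':=\lambda$. Attach $k\geq0$ leaves to $i-1$, where $s_i:=t_{i-1}-k/\lambda\in[\theta,\sigma)$, and join $i$ to $i-1$ by the entry $-1$. Minimizing over the leaves gives (\ref{step}) with $\kappa_i=1$ and $t_i:=\lambda-1/s_i\in[\theta,\lambda-1/\sigma)$.

Since $s_i$ may exceed $1$, we prove (\ref{decay}) with a potential function. Put $u:=\lambda\theta=1+\theta^2$, so that $u^2<u+1$, and $\gamma:=2/\sigma+1/\lambda-\lambda$. Then
$$\theta\sigma=u-1/u<1\qquad\text{and}\qquad\gamma\sigma=(1+u-u^2)/\lambda^2>0.$$
Hence $\Psi(s):=(1/\theta-s)(s-\theta+\gamma)$ is positive on $[\theta,\sigma]$, and for some constant $\rho<1$
$$s_i^2\,\Psi(t_i)=(1/\theta-s_i)(s_i-\theta+\gamma\theta s_i)\leq\rho^2\,\Psi(s_i).$$
Moreover,
$$\Psi(t_i)-\Psi(s_{i+1})=(t_i-s_{i+1})(\lambda-\gamma-t_i-s_{i+1})\geq0,$$
because either $s_{i+1}=t_i$, or $s_{i+1}\leq t_i-1/\lambda$ and $t_i+s_{i+1}\leq2\lambda-2/\sigma-1/\lambda=\lambda-\gamma$. So $s_i^2\leq\rho^2\,\Psi(s_i)/\Psi(s_{i+1})$, where $s_{m+1}$ is defined by the same rule, and the product telescopes to (\ref{decay}).

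{\itshape Case (II).} Let $c:=1/(\lambda-1)$ and choose the integer $k\geq0$ with
$$u:=\omega(t_{i-1})-kc\in[\omega(\theta),\omega(\theta)+c).$$
Add the index $i$ and $k$ auxiliary indices. Join these $k+1$ indices to each other by $1$ and to $i-1$ by $-1$. If $w_1,\dots,w_k$ are the auxiliary coordinates and $\kappa_i:=1/(1+kc)$, then
\begin{align*}
F_i&=\Big(y_{i-1}-y_i-\sum w_j\Big)^2-y_{i-1}^2+(\lambda-1)\Big(y_i^2+\sum w_j^2\Big)\\
&\geq\kappa_i(y_{i-1}-y_i)^2-y_{i-1}^2+(\lambda-1)y_i^2,
\end{align*}
with equality for $w_j=\kappa_ic\,(y_{i-1}-y_i)$. Put $s_i:=(1-t_{i-1})u$ and $t_i:=\lambda-1-1/u$. Then $\kappa_i(1-s_i)=1-t_{i-1}$, and comparing coefficients gives (\ref{step}). We have
$$\theta\leq t_i\leq\lambda-1-\frac{1}{\omega(\theta)+c}<1,$$
since $\epsilon(\omega(\theta)+c)<\frac14+\frac1{12}$. Let $\tau'$ be the maximum of $\tau$ and this upper bound for $t_i$. As $0<s_i\leq t_{i-1}\leq\tau'$, (\ref{decay}) holds with $\rho=\tau'$.

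{\itshape Case (III).} Since $\theta+\epsilon<1$, we can fix a rational $\tau'<1$ with $\tau'\geq\max\{\tau,\theta+\epsilon\}$, and then $k$ with $d:=2+\epsilon/k\leq\tau'+1/\tau'$. Join $i$ to $i-1$ by $-1$ and put $s_i:=t_{i-1}$, $\kappa_i:=1$. Give $i$ the diagonal entry $d_i=\lambda$ if $\lambda-1/s_i\leq\tau'$, and $d_i=d$ otherwise. Then (\ref{step}) holds with $t_i:=d_i-1/s_i$. In the first alternative $\theta\leq t_i\leq\tau'$, and in the second $\theta\leq\tau'-\epsilon\leq t_i\leq d-1/\tau'\leq\tau'$. Again we can take $\rho=\tau'$.
\end{proof}

We call $G$ a {\itshape chain} of length $m$ for $t$. To obtain the diagonal entry $\lambda$ at the root we add a fixed gadget $H$ and put $t^*:=\lambda-\ell(H)$. In case (I), $H$ is empty. Otherwise $H:=\up\emptyset+\up\up\emptyset$, and then
$$t^*=\lambda-\frac1\lambda-\frac1{\lambda-1/\lambda}\in(\theta,1).$$
This is where $\lambda^*$ enters: $t^*-\theta$ increases with $\lambda$ and vanishes when $\theta^4+\theta^6=1$, that is, at $\lambda=\lambda^*$. The bound $t^*<1$ holds even at $\lambda=\frac{25}{12}>\lambda'$.

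\begin{lemma}\label{long}
In time polynomial in $m$ one can construct an admissible non-copositive matrix $M_m$ of order $\mathcal O(m)$, containing a chain of length $m$ for $t^*$, such that for every certificate $\ve{y}$ the numbers $y_i/\pi_i$, $0\leq i\leq m$, are positive and within a factor $3$ of each other. In cases (I) and (III), its non-zero off-diagonal entries equal $-1$ and form a tree.
\end{lemma}
\begin{proof}
Let $G$ be the chain, constructed with $\tau=t^*$. Fix a rational $\eta>0$ with $\sqrt{K\eta}\,K\leq(1-\rho)/2$, and with $\tau'+\eta<1$ in cases (II) and (III). Applying Lemma \ref{chain} again, with $\tau'+\eta$ in place of $\tau$, we obtain a chain $E$ of bounded length with $t_m<\ell(E)\leq t_m+\eta$. Let $M_m$ be $(H+G)[\lambda]$ with $E$ attached, the index $m$ serving as its root.

Taking the infimum over the coordinates of $H$ and $E$ turns the form of $M_m$ into $\ve{y}^\top G[t^*]\,\ve{y}-\ell(E)\,y_m^2$. This is negative in the equality case of (\ref{squares}), so $M_m$ is not copositive. By (\ref{squares}), every certificate satisfies $\sum_i(y_i-s_iy_{i-1})^2<K\eta\,y_m^2$. For $g_i:=y_i/\pi_i$ this gives $g_m>0$ and
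$$|g_i-g_{i-1}|\leq\sqrt{K\eta}\;\frac{\pi_m}{\pi_i}\,g_m\leq\frac{1-\rho}{2}\,\rho^{m-i}g_m.$$
Summing, $|g_i-g_m|\leq g_m/2$ for all $i$.
\end{proof}

For the hardness we use a positive element $p\in T$, taking $p=1$ in case (II) and $p=2$ in case (III). There are two reductions, according to the size of $p$.

\begin{lemma}\label{large}
If $p\geq\lambda-1/\lambda$, non-copositivity of admissible matrices is NP-hard.
\end{lemma}
\begin{proof}
Here $p>1$, so we are in case (I) or (III). Given a 3-CNF formula with $r$ clauses, let $M=M_{3r}$ and assign the tree edge $\{3j-2,3j-1\}$ to clause $j$. Replace this pair of indices by three copies of the pair, one for each literal of the clause. Each copy inherits its inner entries and its entries towards the rest of the matrix. If two different copies belong to the same clause or to complementary literals, set all four entries between them to $p$. Call the result $M'$.

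If the formula is satisfiable, choosing a true literal in each clause exhibits $M$ as a principal submatrix of $M'$. Suppose now that it is unsatisfiable, but that $M'$ has a critical submatrix $C$, with certificate $\ve{x}$.

First, $C$ cannot contain both indices of a copy together with an index joined to them by $p$. These three indices alone violate the connectedness in Lemma \ref{crit}(a). If $C$ is larger, Lemma \ref{crit}(b) is violated by the vector $(1,1,-1)$ on them, whose value is at most $3\lambda-2-4p<0$.

Call a clause {\itshape broken} if $C$ contains none of its three copies completely. Every other clause contributes exactly one copy to $C$, and the literals of these copies are consistent. So some clause is broken. Project the graph of negative entries of $C$ to the tree of $M$. The image is connected and omits the edge of every broken clause. Hence it contains at most one end of each such edge, and it misses $0$ or $3r$.

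Let $\ve{y}$ arise from $\ve{x}$ by summing over the copies of each index, and let $B$ be the set of ends of broken edges that lie in the image. Every entry of $C$ is at least the corresponding entry of $M$, except that two copies of an index $v\in B$ are joined by $p\geq m_{vv}-1/\lambda$. Therefore
$$\ve{y}^\top M\ve{y}\leq\ve{x}^\top C\ve{x}+\frac1\lambda\sum_{v\in B}y_v^2.$$
For each $v\in B$, raise the coordinate at the other end $v'$ of its broken edge from $0$ to $y_v/\lambda$. As $m_{v'v'}\leq\lambda$ and $M$ has no positive off-diagonal entry, this lowers the value by at least $y_v^2/\lambda$. We obtain a certificate for $M$ that vanishes at $0$ or at $3r$, contradicting Lemma \ref{long}.
\end{proof}

\begin{lemma}\label{small}
If $1\leq p<\lambda-1/\lambda$, non-copositivity of admissible matrices is NP-hard.
\end{lemma}
\begin{proof}
Now we are in case (I) or (II). Given a graph $\Gamma$ on $\{1,\dots,n\}$ with independence number $\alpha$, and $1\leq k<n$, we encode the question whether $\alpha>k$.

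Put $c:=1/(\lambda-p)\in(0,\lambda)$ and fix an integer $r\geq0$ with $\delta:=\lambda-c-r/\lambda\in(0,1]$. We build a gadget $X$. For each vertex $i$ it has two coordinates $w_i,x_i$, joined by $-1$, and $r$ leaves at $x_i$. The $w_i$ are pairwise joined by $p$, and so are $x_i,x_j$ for $ij\in E(\Gamma)$. The vector $\ve{z}$ marks the $w_i$. With $W:=\sum w_i$, minimizing over the leaves gives the form
$$pW^2+\frac1c\sum_i(w_i-cx_i)^2+\delta\sum_ix_i^2+2p\sum_{ij\in E(\Gamma)}x_ix_j.$$
By Motzkin and Straus \cite{MS}, $\sum x_i^2+2\sum_{ij\in E(\Gamma)}x_ix_j\geq\xi^2/\alpha$ for $\ve{x}\geq\ve{0}$ with sum $\xi$. Since $\delta\leq p$, two applications of the Cauchy--Schwarz inequality bound the form from below by
$$pW^2+\frac{(W-c\xi)^2}{cn}+\frac{\delta\xi^2}{\alpha}\geq\frac{W^2}{\ell_\alpha},\qquad\text{where}\quad\frac1{\ell_j}:=p+\frac1{cn+c^2j/\delta}.$$
Equality holds if $x_i=c/\delta$ on a maximum independent set, $x_i=0$ elsewhere, and $w_i=c+cx_i$. Thus $\ell(X)=\ell_\alpha$. The numbers $\ell_1<\dots<\ell_n<1$ are rationals with $\mathcal O(\log n)$ bits.

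{\itshape Case (I).} Take a chain $G$ for $\lambda-\ell_k\in[\theta,\lambda]$ whose error in (\ref{approx}) is less than $\ell_{k+1}-\ell_k$. Length $\mathcal O(\log n)$ suffices. Then $(X+G)[\lambda]$ is non-copositive if and only if $\ell_\alpha+\ell(G)>\lambda$, that is, if and only if $\alpha>k$.

{\itshape Case (II).} The iterates of $t^*$ under $t\mapsto\lambda-1/t$ increase to $1/\theta>1$. Let $u$ be the last one below $1$, reached after $q\geq0$ steps. Then $u\geq1/(\lambda-1)$, so $\omega(u)\geq1/\epsilon$. The operation $\up$ acts on loads by the inverse map. Hence, for every gadget $Y$ of load less than $1$,
\begin{equation}\label{test}
(H+\up^qY)[\lambda]\text{ is non-copositive}\iff\ell(Y)>u.
\end{equation}
We have $\omega(\ell(\up\up X))=\omega_\alpha$, where the numbers
$$\omega_j:=\Big(\lambda-1-\frac1{\lambda-\ell_j}\Big)^{-1}<\frac{\lambda-1}{\lambda\epsilon}$$
increase strictly with $j$. Since $\omega(u)-\omega_k>\frac1{\lambda\epsilon}>\frac{1-\theta}{\epsilon}=\omega(\theta)$, there is a rational $t\in[\theta,u]$ with $\omega(t)=\omega(u)-\omega_k$. As $\omega$ is Lipschitz on $[0,u]$, a chain $G$ for $t$ of length $\mathcal O(\log n)$ achieves
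$$0\leq\omega(t)-\omega(\ell(G))<\omega_{k+1}-\omega_k.$$
For $Y:=(\up\up X)*G$, the number $\omega(\ell(Y))=\omega_\alpha+\omega(\ell(G))$ exceeds $\omega(u)$ if and only if $\alpha>k$. Now (\ref{test}) completes the reduction.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof (of Thm.\ \ref{threshold})]
(a) By Lemma \ref{crit}(c) it suffices to bound the order of a critical matrix $M=\lambda I+A$. Such a matrix is not positive semi-definite, while all its proper principal submatrices are. For $\lambda<\lambda^*$, (F1) gives the bound.

So let $\lambda<\lambda'$ and $1,2\notin T$, and let $M$ have order at least $4$. The $2\times2$ submatrices show that $|m_{ij}|<3$, so $A$ has entries in $\{0,-1,-2\}$. If $m_{ij}=-2$, then by connectedness some third index has a negative entry towards $i$ or $j$. The vector $(2,2,1)$ on these indices has value at most $9\lambda-20<0$, contradicting criticality. Hence $-A$ is the adjacency matrix of a graph, which is one of the finitely many in (F2).

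(b) The upper bound follows from Lemma \ref{crit}(c). For the lower bound take $M_{2r}$, with $r$ a small constant times $n$, and fill it up to order $n$ with a direct summand $\lambda I$. By Lemma \ref{long} and (\ref{decay}), every certificate satisfies $y_i/y_{i+r}\geq\rho^{-r}/(3K)$ for $1\leq i\leq r$. Hence
$$\sum_{i=1}^{2r}|\log_2y_i|\geq r^2\log_2(1/\rho)-\mathcal O(r).$$
A positive rational $y$ has encoding length at least $|\log_2y|$, so the complexity is $\Omega(n^2)$. In case (III), $y_i$ may be a sum of boundedly many coordinates. We then use the largest of them, which costs another $\mathcal O(r)$.

(c) Membership in coNP follows from (b), and hardness from Lemmas \ref{large} and \ref{small}. If $T$ has no positive element, then $Q(|\ve{x}|)\leq Q(\ve{x})$ for all $\ve{x}$. Copositivity is then the same as positive semi-definiteness, which can be tested in polynomial time.
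\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item The two theorems settle the case of entries of absolute value at most $d$. Detecting non-copositivity is tightly equivalent to detecting a triangle for $d=1$ and a $10$-clique for $d=2$. For $d\geq3$ it is NP-complete, and certificates have worst-case complexity $\Theta(L)$.

Indeed, $h=3$ for $d=1$ by \cite{HP}, and for $d\geq3$ we take $a=3$, $b=1$, $T=\{-1,0,1\}$. For $d=2$, the Cartan matrix of $E_{10}$ is critical. Suppose there were a critical matrix of larger order. Replace each index with diagonal entry $1$ by two copies with diagonal entries $2$ and mutual entry $0$. This substitutes $x+x'$ for the old coordinate and adds $(x-x')^2$ to the form. The new matrix has constant diagonal $2$ and is not positive semi-definite, although its principal submatrices of order at most $10$ are. This contradicts (F1).

\item In case (I) the proofs work for any rational $p\geq1$, in particular for $p=\lambda$. So copositivity in $\mathcal M(S)$ is coNP-complete as soon as $S$ contains $0$, some $-b<0$ and some $a>\lambda'b$; the set $\{-1,0,3\}$ is an example. For $S=\{-b,0,a\}$ this is sharp. By Lemma \ref{crit}(b), its critical matrices of order at least $3$ belong to the class of Thm.\ \ref{threshold} with $T=\{-1,0\}$, so $h(S)<\infty$ if $a<\lambda'b$. The same lemma gives $h(S)<\infty$ whenever $|S|\leq2$. Three distinct entries are therefore the least number for which the problem can be hard.

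\item For a general set $S$ with $h(S)=\infty$, we have proved hardness only in the sense of Thm.\ \ref{general}. We do not know whether every such set leads to a coNP-complete problem and to certificates of complexity $\Theta(n^2)$.
\end{enumerate}
\end{remark}

\end{document}
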